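# Natural Gradient Training of Univariate Half-Hyperbolic Tangent Networks Reaches Near-Best Accuracy on Positive Mixtures at a Width-Independent Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study least-squares training of one-input networks on $[a,b]$ built from $n$ deformed half-hyperbolic tangents with a common fixed steepness $\gamma$. Both the weights and the deformation parameters are trained. The data distribution is any probability measure with at least $2n+1$ support points. The target is a constant plus a positive mixture of such neurons, or a limit of these. We prove a global gradient inequality whose constants depend only on $\gamma(b-a)$. We deduce that the natural gradient flow, from every start with positive weights and distinct deformation parameters, exists for all time. Its error decays exponentially until it is within a constant factor of the best error of any complex-valued network with $n$ neurons of that steepness. The time scale and the factor grow exponentially with $\gamma(b-a)$, but do not depend on the width, the target, the data, or the start. A first-order flow reaches the same accuracy, although we give no rate for it. With a fixed linear skip connection, training is optimal up to a constant factor on the unit ball of bounded analytic functions in a strip.

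**Keywords:** parametrized half-hyperbolic tangent function; trainable deformation; natural gradient flow; Polyak–Łojasiewicz inequality; near-best approximation; Markov functions

**MSC:** 41A20; 41A25; 41A30; 41A46; 68T07

## 1. Motivation

Neural network (NN) operators, whose quantitative theory begins with [2], approximate a function by inserting its samples into a network with prescribed neurons. Anastassiou and Karateke [1] studied such operators for the activation

$$\widehat h_\alpha(x)=\frac{1-\alpha e^{-\gamma x}}{1+\alpha e^{-\gamma x}},\qquad \alpha,\gamma>0 .$$

They chose it for its trainability, expecting that it helps a network reach the optimum. Their operators involve no training, so this expectation was left untested. We ask whether training the deformation parameters really finds a network about as accurate as the best one of the same size.

Our architecture is

$$N(x)=c_0+\sum_{j=1}^n c_j\widehat h_{\alpha_j}(x),\qquad x\in[a,b], \tag{1}$$

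with $\gamma$ fixed. Put $D=\frac12\left(1+e^{\gamma(b-a)/2}\right)$. Let $f$ belong to the class $\mathcal M$ of positive mixtures defined in Section 2, and start from any positive $c_1,\dots,c_n$ and distinct $\alpha_j$. We prove that the natural gradient (Gauss–Newton) flow satisfies, for all $t\ge0$,

$$\|f-N_t\|\le\max\left\{129D^4E_n(f),\ e^{-t/(289D^4)}\|f-N_0\|\right\}. \tag{2}$$

The norm is the $L^2$ norm of the data distribution. The number $E_n(f)$ is at most the error of any network (1), even one with complex $c_j$ and $\alpha_j$. In particular, a target with at most $n$ positively weighted neurons is learned exactly, at a rate that does not depend on how close its neurons are.

Most convergence theorems for training need extra width or a restricted start. Natural gradient descent [3] converges for sufficiently overparametrized networks [4]. Cayci [5] treats underparametrized networks in a scaled regime near the initialization. Mean-field results [6,7] require initial neurons that fill out the parameter space. For ReLU networks of moderate width, spurious local minima do occur [8]. Inequalities for the projected gradient, similar to our Theorem 1, are used as a hypothesis in [9]. The closest global result known to us is the recent convergence theorem for population EM on univariate Gaussian mixtures with free weights [10], of which our Theorem 4 is a least-squares relative. We know of no earlier bound of the form (2).

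Our tools come from rational approximation of Markov functions. The error formulas and sign arguments of Section 3 are classical and go back to Markov and Gonchar; see [11,12]. Stationary points of rational $L^2$ approximation on the circle were studied asymptotically, under regularity assumptions, in [13]. The new steps here are an inequality valid at every network, uniformly in $n$, and a proof that the flow cannot degenerate.

Section 2 describes the activation and the targets. Section 3 constructs the tangent spaces, and Section 4 defines the training dynamics. Section 5 contains the main results, and Section 6 concludes.

## 2. Activation Function and Target Class

A translation of $x$ multiplies all deformation parameters by one constant, so we assume $a=-b$. We use the variables

$$s=\widehat h_1(x)=\tanh\frac{\gamma x}{2},\qquad \tau=\frac{\alpha-1}{\alpha+1}.$$

Then $s$ ranges over $I=[-\kappa,\kappa]$, where $\kappa=\tanh(\gamma(b-a)/4)$ and $D=1/(1-\kappa)$. A direct calculation gives

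$$\widehat h_\alpha=\frac{s-\tau}{1-\tau s}=-\tau+(1-\tau^2)k_\tau(s),\qquad k_\tau(s):=\frac{s}{1-\tau s}. \tag{3}$$

Functions and measures on $[a,b]$ are identified with their counterparts on $I$.

**Throughout, $n\ge1$ and $\rho$ is a probability measure on $[a,b]$ whose support has at least $2n+1$ points.** It may be an empirical measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\rho)$, and $\mathcal P_d$ for the polynomials of degree at most $d$. Define

$$E_n(f)=\inf\|f-P/Q\|,$$

where $P,Q\in\mathcal P_n$ are complex polynomials in $s$ and $Q$ has no zero on the support of $\rho$. Each neuron is a fractional linear function of $s$. Hence the competitors include all networks (1) with complex parameters whose neurons are finite on the data.

**Definition 1.** *The class $\mathcal M$ consists of the functions*

$$f=f_0+\int_{[-1,1]}k_\tau\,d\nu(\tau), \tag{4}$$

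*where $f_0\in\mathbb R$ and $\nu$ is a finite nonnegative measure.*

Let $\Sigma=\{|\operatorname{Im}z|<\pi/\gamma\}$. Let $\mathcal B$ be the set of functions holomorphic in $\Sigma$, real on $\mathbb R$, and bounded by $1$ in modulus.

**Proposition 1.**

*(1) A function of $x$ belongs to $\mathcal M$ if and only if it extends holomorphically to $\Sigma$, is real on $\mathbb R$, and has nonnegative imaginary part in the upper half of $\Sigma$.*

*(2) If $f\in\mathcal B$, then $f+\gamma x/\pi\in\mathcal M$, and its measure has mass at most $4/\pi$.*

**Proof.** The map $z\mapsto\tanh(\gamma z/2)$ takes $\Sigma$ conformally onto $\mathbb C\setminus\{s\in\mathbb R:|s|\ge1\}$, and takes its upper half onto the upper half-plane. By Nevanlinna's theorem [14, Section V.4], formula (4) describes exactly the holomorphic functions on this slit plane that are real on $(-1,1)$ and have nonnegative imaginary part in the upper half-plane. This proves (1).

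For $f\in\mathcal B$, the maximum principle for bounded harmonic functions in a strip gives $|\operatorname{Im}f(x+iy)|\le\gamma|y|/\pi$. So (1) applies to $f+\gamma x/\pi$, and $|f'(0)|\le\gamma/\pi$. The mass is the derivative with respect to $s$ at $0$, namely $(2/\gamma)(f'(0)+\gamma/\pi)$. □

**Remark 1.** The class $\mathcal M$ contains $x$, $e^{\lambda x}$ and $\sinh\lambda x$ for $0<\lambda\le\gamma$. It also contains all positively weighted networks, of any width, whose neurons have individual steepnesses in $(0,\gamma]$.

**Proposition 2.**

*(1) In (4), $|f_0|+\nu([-1,1])\le C\|f\|$, with $C$ independent of $f$. In particular, $\mathcal M$ is a closed convex cone in $L^2(\rho)$.*

*(2) Suppose two functions (4) agree in $L^2(\rho)$ and each of their measures is supported on at most $n$ points. Then their constants and their measures agree.*

**Proof.** We have

$$k_\tau(s)-k_\tau(s')=\frac{s-s'}{(1-\tau s)(1-\tau s')}, \tag{5}$$

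so $|f(s)-f(s')|\ge\frac14|s-s'|\,\nu([-1,1])$. Taking norms in $L^2(\rho\otimes\rho)$ bounds the mass, and then $f_0$. Closedness follows from weak compactness of bounded sets of measures.

In (2), the functions are rational of type $(n,n)$ and agree at $2n+1$ points, so they are identical. Since $k_\tau=(s^{-1}-\tau)^{-1}$, uniqueness of partial fractions finishes the proof. □

Let $\mathcal N_n^+$ be the set of networks (1) with $c_0\in\mathbb R$, $c_1,\dots,c_n>0$ and $0<\alpha_1<\dots<\alpha_n$. By (3), they have the form

$$N=m_0+\sum_{j=1}^n m_jk_{\tau_j},\qquad m_j=c_j(1-\tau_j^2)\quad(j\ge1).$$

The new parameters range over the open set $X_n$ given by $m_1,\dots,m_n>0$ and $-1<\tau_1<\dots<\tau_n<1$. We call the points of $\overline X_n\setminus X_n$ *degenerate*. To each point of $\overline X_n$ we attach the measure $\mu=\sum_{j\ge1}m_j\delta_{\tau_j}$.

## 3. Construction of the Tangent Spaces and Their Residuals

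For a polynomial $p$ regarded as an element of $\mathcal P_d$, put $p^*(\tau)=\tau^dp(1/\tau)$. Given $s_0,\dots,s_d\in I$, we write

$$\omega(s)=\prod_{i=0}^d(s-s_i),\qquad \omega^*(\tau)=\prod_{i=0}^d(1-\tau s_i).$$

Note that $\omega^*>0$ on $[-1,1]$.

**Proposition 3.** *For every complex $p\in\mathcal P_d$ and $\tau\in[-1,1]$, there is $R_\tau\in\mathcal P_d$, continuous in $\tau$, such that*

$$p(s)k_\tau(s)=R_\tau(s)+\frac{p^*(\tau)}{\omega^*(\tau)}\,\frac{\omega(s)}{1-\tau s}. \tag{6}$$

**Proof.** The polynomial $sp(s)-\omega(s)p^*(\tau)/\omega^*(\tau)$ has degree at most $d+1$. It vanishes at $s=1/\tau$ if $\tau\ne0$, and has degree at most $d$ if $\tau=0$. Divide it by $1-\tau s$. Continuity can be read from (6). □

Call a list $Z=(\zeta_1,\dots,\zeta_d)$ in $[-1,1]$ *admissible* if $0\le d\le2n$ and every point of $(-1,1)$ occurs an even number of times. Put

$$w(s)=\prod_{i=1}^d(1-\zeta_is),\qquad w^*(\tau)=\prod_{i=1}^d(\tau-\zeta_i),\qquad T_Z=\mathcal P_d/w .$$

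There is a sign $\epsilon=\pm1$ with $\epsilon w^*\ge0$ on $[-1,1]$.

The space $T_Z$ has dimension $d+1$ in $L^2(\rho)$, so we may regard its elements as rational functions. By partial fractions, it is spanned by $1$ and the functions $\partial_\tau^ik_\tau|_{\tau=\zeta}$, where $i$ is less than the multiplicity of $\zeta$ in $Z$. We denote the orthogonal projection onto $T_Z$ by $\Pi_Z$.

**Proposition 4.** *Let $f\in\mathcal M$, let $Z$ be admissible, and put $v=f-\Pi_Zf$.*

*(1) There are distinct $s_0,\dots,s_d\in I$ such that, in the unit disc,*

$$v=\Omega H,\qquad \Omega=\frac{\epsilon\omega}{w},\qquad H(s)=\int\frac{d\lambda(\tau)}{1-\tau s},\qquad d\lambda=\frac{|w^*|}{\omega^*}\,d\nu . \tag{7}$$

*If $\nu$ is not supported on $Z$, then $v$ has exactly $d+1$ zeros in $I$. If in addition $d<2n$, then $\|v\|>0$.*

*(2) Suppose $\|v\|>0$. Then $d\sigma=\Omega v\,d\rho$ is a nonzero nonnegative measure. With $K(\tau)=\int(1-\tau s)^{-1}d\sigma(s)>0$, we have*

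$$\int\frac pw\,k_\tau v\,d\rho=\epsilon\,\frac{p^*(\tau)}{\omega^*(\tau)}K(\tau)\quad(p\in\mathcal P_d),\qquad \langle k_\tau,v\rangle=\frac{|w^*(\tau)|}{\omega^*(\tau)}K(\tau). \tag{8}$$

*(3) If $\|v\|>0$ and $Z'$ is a longer admissible list, then $\Pi_{Z'}v\ne0$.*

**Proof.** First, $v$ has at least $d+1$ zeros in $I$. This is clear if $\|v\|=0$. Suppose $\|v\|>0$ and there are at most $d$ zeros. Choose $p\in\mathcal P_d$ with simple zeros exactly at the sign changes of $v$. Then $\langle v,p/w\rangle\ne0$, contradicting $v\perp T_Z$.

Take $d+1$ of these zeros as the $s_i$, and integrate (6) with $p=w$ against $\nu$. This gives $wv=R+\epsilon\omega H$ with $R\in\mathcal P_d$. Since $R$ vanishes at every $s_i$, it is zero. If $\nu$ is not supported on $Z$, then $H>0$ on $I$. This proves (1).

For (2), note that $d\sigma=\Omega^2H\,d\rho$ and $\int H\,d\sigma=\|v\|^2$. To obtain (8), multiply (6) by $v/w$ and integrate against $\rho$.

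For (3), let $w'$ be the denominator belonging to $Z'$. Then $\omega/w'\in T_{Z'}$ and $\langle v,\omega/w'\rangle=\epsilon\int(w/w')\,d\sigma\ne0$. □

We also need the known extremal property of rational interpolants of Markov functions [12, (2.3)–(2.4)]. We prove it in our normalization.

**Proposition 5.** *Let $f\in\mathcal M$, and suppose the support of $\nu$ has more than $n$ points. Given distinct $s_0,\dots,s_{2n}\in I$, there is a unique $N^+\in\mathcal N_n^+$ interpolating $f$ at these points. For every $s\in I$ and every real $q\in\mathcal P_n$ with $q(s)\ne0$,*

$$|f(s)-N^+(s)|\le\frac{|\omega(s)|}{q(s)^2}\int\frac{q^*(\tau)^2}{\omega^*(\tau)}\,\frac{d\nu(\tau)}{1-\tau s}. \tag{9}$$

**Proof.** Let $Q^*=\prod_j(\tau-\tau_j^+)$ be the $n$th orthogonal polynomial for $d\nu/\omega^*$, and let $Q=\prod_j(1-\tau_j^+s)$. The zeros $\tau_j^+$ are simple and lie in $(-1,1)$. Gaussian quadrature gives a measure with positive masses at these zeros that agrees with $\nu$ on $\mathcal P_{2n-1}/\omega^*$. By (5), this space contains the functions $\tau\mapsto k_\tau(s_i)-k_\tau(s_0)$. Adjusting the constant term therefore gives the interpolant. It is unique because it is rational of type $(n,n)$.

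Using (6) with $p=Q^2$, as in the proof of (7), we get equality in (9) for $q=Q$. For general $q$, the polynomial

$$\tau\mapsto\frac{q^*(\tau)}{q(s)}-\frac{Q^*(\tau)}{Q(s)}$$

belongs to $(1-\tau s)\mathcal P_{n-1}$. Hence it is orthogonal to $Q^*$ for the measure $d\nu/((1-\tau s)\omega^*)$. Pythagoras' theorem gives (9). □

## 4. Generation of the Training Dynamics

Let $\theta$ collect the parameters in (1), and let $L(\theta)=\frac12\|f-N_\theta\|^2$. To a network with real weights and positive deformation parameters we attach

$$q(s)=\prod_{j=1}^n(1-\tau_js),\qquad T=\mathcal P_{2n}/q^2,$$

and the orthogonal projection $\Pi$ onto $T$. Thus $T=T_Z$, where $Z$ lists every $\tau_j$ twice. On $\mathcal N_n^+$, the $2n+1$ partial derivatives of $N_\theta$ form a basis of $T$, so their Gram matrix $\mathbf G(\theta)$ is invertible.

**Definition 2.** *The natural gradient flow on $\mathcal N_n^+$ is $\dot\theta=-\mathbf G(\theta)^{-1}\nabla L(\theta)$. Equivalently,*

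$$\dot N_t=\Pi_t(f-N_t). \tag{10}$$

This flow does not depend on the choice of coordinates, and it uses $f$ only on the support of $\rho$. No damping or positivity constraint is imposed. Time is normalized so that, for a linear model, the distance to the minimizer would decay like $e^{-t}$.

**Definition 3.** *Suppose the support of $\nu$ has more than $n$ points. One interpolation step replaces $N\in\mathcal N_n^+$ by the network $N^+$ that interpolates $f$ at the $2n+1$ zeros of $f-\Pi f$ in $I$.*

Propositions 4 and 5 show that this step is well defined. Unlike (10), it uses $f$ on the whole interval.

**Definition 4.** *Put $\beta_j=\ln\alpha_j$. The first-order flow is*

$$\dot c_j=-c_j\frac{\partial L}{\partial c_j},\qquad \dot\beta_j=-\frac1{c_j}\frac{\partial L}{\partial\beta_j}\qquad(1\le j\le n), \tag{11}$$

*with $c_0$ kept at its optimal value, so that $\int(f-N)\,d\rho=0$.*

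This is the conic particle gradient flow of [7], with a free intercept.

## 5. Approximation Results

We begin with the gradient inequality. It says that a network is either near-best or has a fixed fraction of its error in the tangent space.

**Theorem 1.** *Let $f\in\mathcal M$. For every network (1) with real weights and positive deformation parameters,*

$$\|f-N\|\le\max\left\{17D^2\,\|\Pi(f-N)\|,\ 129D^4E_n(f)\right\}. \tag{12}$$

**Proof.** Write $r=f-N=g+v$, with $g=\Pi r$ and $v=f-\Pi f$. Assume $\|r\|>17D^2\|g\|$. Then $\|v\|^2\ge\frac{288}{289}\|r\|^2>0$, whence

$$\|r\|\le\tfrac{129}{128}\|v\|,\qquad \|g\|\le\frac{\|v\|}{16D^2}. \tag{13}$$

Apply Proposition 4 with $w=q^2$ and $\epsilon=1$. Let $\lambda_0,\sigma_0>0$ be the masses of $\lambda$ and $\sigma$. Then

$$\|v\|^2=\int H\,d\sigma\le D\lambda_0\sigma_0. \tag{14}$$

Let $\Gamma$ be the circle $|z|=\sqrt\kappa$, with normalized $L^2$ norm $\|\cdot\|_\Gamma$. For $|\xi|\le\sqrt\kappa$,

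$$\operatorname{Re}\frac1{1-\xi}\ge\frac12,\qquad \left|\frac1{1-\xi}\right|\le2D. \tag{15}$$

These bounds apply to $\xi=s/z$ and to $\xi=\tau z$, for $z\in\Gamma$, $s\in I$ and $|\tau|\le1$. In particular, $|H|\ge\lambda_0/2$ on $\Gamma$.

*(i) The tangential part stays small on $\Gamma$.* For $p\in\mathcal P_{2n+1}$, the function $s\mapsto(p(z)-p(s))/(1-s/z)$ belongs to $\mathcal P_{2n}$. Since $v\perp T$,

$$p(z)\int\frac{v(s)\,d\rho(s)}{q(s)^2(1-s/z)}=\int\frac{p(s)v(s)\,d\rho(s)}{q(s)^2(1-s/z)} .$$

Take $p=q^2g$ and $p=\omega$, and divide the two identities. We obtain

$$\frac{g(z)}{\Omega(z)}=\frac{\int(1-s/z)^{-1}g\,v\,d\rho}{\int(1-s/z)^{-1}d\sigma},$$

where the denominator has modulus at least $\sigma_0/2$. By (13)–(15),

$$\left|\frac g\Omega\right|\le\frac{4D\|g\|\|v\|}{\sigma_0}\le\frac{\lambda_0}4\qquad\text{on }\Gamma. \tag{16}$$

*(ii) Every competing denominator is controlled.* Let $Q\in\mathcal P_n$ be complex and nonzero. Put

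$$U=\frac Qq,\qquad J=\int\frac{|Q^*|^2}{\omega^*}\,d\nu,\qquad H_Q(z)=\int\frac{Q^*q^*}{\omega^*}\,\frac{d\nu}{1-\tau z}.$$

By Cauchy–Schwarz and (15), $|H_Q|\le2D\sqrt{\lambda_0J}$ on $\Gamma$.

Formula (6) with $p=Qq$ shows that $Uf-\Omega H_Q\in\mathcal P_{2n}/q^2$. On the other hand,

$$Uf=UN+Ug+U\Omega H,\qquad UN\in\mathcal P_{2n}/q^2 .$$

Subtracting and dividing by $\Omega$, we find $R\in\mathcal P_{2n}$ with

$$\frac{Ug}{\Omega}=\frac R\omega-(UH-H_Q).$$

The function $UH-H_Q$ is holomorphic in the unit disc. The function $R/\omega$ is holomorphic for $|z|>\kappa$ and vanishes at infinity. So the two are orthogonal on $\Gamma$, and (16) gives

$$\|UH-H_Q\|_\Gamma\le\|Ug/\Omega\|_\Gamma\le\frac{\lambda_0}4\|U\|_\Gamma .$$

Since $|H|\ge\lambda_0/2$, it follows that $\frac{\lambda_0}4\|U\|_\Gamma\le2D\sqrt{\lambda_0J}$. Cauchy–Schwarz applied to the Taylor series of $U$ now yields

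$$\max_I|U|^2\le\frac{\|U\|_\Gamma^2}{1-\kappa}\le\frac{64D^3J}{\lambda_0}. \tag{17}$$

In particular, $J>0$.

*(iii) Comparison with a competitor.* Let $G=P/Q$ be as in the definition of $E_n(f)$. Let $\overline Q$ be the polynomial with the conjugate coefficients. On the support of $\rho$, both $|U|^2$ and $G|U|^2=P\overline Q/q^2$ belong to $\mathcal P_{2n}/q^2$, so both are orthogonal to $v$. Formula (8) with $p=Q\overline Q$, together with $K\ge\sigma_0/2$, gives

$$\frac{\sigma_0J}2\le\int\frac{|Q^*|^2}{\omega^*}K\,d\nu=\int(f-G)|U|^2v\,d\rho\overset{(17)}{\le}\frac{64D^3J}{\lambda_0}\|f-G\|\,\|v\| .$$

Cancel $J$ and use (14). This gives $\|v\|\le128D^4\|f-G\|$. By (13), $\|r\|\le129D^4\|f-G\|$, and taking the infimum over $G$ completes the proof. □

Theorem 1 alone does not give convergence. The matrix $\mathbf G$ becomes singular when a weight vanishes or two neurons collide, and a neuron might also escape to infinity. We next show that none of this happens in finite time.

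**Theorem 2.** *Let $f\in\mathcal M$ and $N_0\in\mathcal N_n^+$. Then:*

*(1) The flow (10) exists and stays in $\mathcal N_n^+$ for all $t\ge0$.*

*(2) For all $t\ge0$,*

$$\|f-N_t\|\le\max\left\{129D^4E_n(f),\ e^{-t/(289D^4)}\|f-N_0\|\right\}.$$

*(3) If $f\in\mathcal N_m^+$ with $m\le n$, then $\|f-N_t\|\le e^{-t/(289D^4)}\|f-N_0\|$. If $m=n$, the parameters of $N_t$ converge to those of $f$.*

**Proof.** While the flow exists,

$$\frac d{dt}\|f-N_t\|^2=-2\|\Pi_t(f-N_t)\|^2. \tag{18}$$

Suppose its maximal existence time $t_*$ in $\mathcal N_n^+$ is finite. By (10) and (18), $\|\dot N_t\|\le\|f-N_0\|$, so $N_t$ converges in $L^2(\rho)$ as $t\to t_*$. By Proposition 2, the parameters stay in a compact subset of $\overline X_n$, and all their limit points have the same measure $\mu_*$. Thus $\mu_t\to\mu_*$ weakly. By maximality of $t_*$, these limit points are degenerate.

Let $Z$ list the atoms of $\mu_*$, with interior atoms listed twice and endpoint atoms once. This list is admissible, and degeneracy means that its length is less than $2n$.

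Choose $F\in\mathcal M$ whose measure is not supported on $Z$; we specify it below. Put

$$v=F-\Pi_ZF,\qquad \psi(\tau)=\langle k_\tau,v\rangle,\qquad A(t)=\langle N_t,v\rangle=\sum_{j=1}^nm_j\psi(\tau_j).$$

By Proposition 4, $\|v\|>0$, and $\psi$ equals $|w^*|$ times a positive continuous function. The list $Z$ has at most $n-1$ distinct interior points, so $A(t)>0$ for $t<t_*$. Also $A(t)\to\int\psi\,d\mu_*=0$. From (10),

$$\dot A=\langle\Pi_tf,v\rangle-A .$$

It suffices to prove that

$$\langle\Pi_tf,v\rangle\ge-CA(t)\qquad\text{for }t\text{ near }t_*. \tag{19}$$

Indeed, Gronwall's inequality then prevents $A$ from tending to zero in finite time.

*Case 1: $\nu$ is not supported on $Z$.* Take $F=f$. Consider any sequence $t\to t_*$ along which the parameters converge, and let $Z'$ list every limit of a $\tau_j$ twice. The basis $s^i/q^2$, $0\le i\le2n$, depends continuously on $(\tau_j)\in[-1,1]^n$ and remains independent. Hence $\Pi_t\to\Pi_{Z'}$ along the sequence.

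The list $Z'$ contains $Z$ and is longer, so $T_Z\subset T_{Z'}$. By Proposition 4(3),

$$\langle\Pi_tf,v\rangle\to\langle\Pi_Zf+\Pi_{Z'}v,\,v\rangle=\|\Pi_{Z'}v\|^2>0 .$$

By compactness, (19) holds with $C=0$.

*Case 2: $\nu$ is supported on $Z$.* Take $F=k_\xi$ for any $\xi\in[-1,1]$ outside $Z$. Now $f\in T_Z$, so

$$\langle\Pi_tf,v\rangle=-\langle f-\Pi_tf,v\rangle .$$

Let $\zeta$ be an atom of $\nu$. Fix a neighborhood of $\zeta$ in $[-1,1]$ on which $\psi(\tau)\ge c(\tau-\zeta)^2$, with $c>0$. The point $\zeta$ is also an atom of $\mu_*$. So, for $t$ near $t_*$, this neighborhood contains some $\tau_j$ with $m_j\ge\mu_*(\{\zeta\})/(2n)$.

The tangent space contains $k_{\tau_j}$ and $\partial_\tau k_\tau|_{\tau=\tau_j}$. Taylor's formula therefore gives

$$\|k_\zeta-\Pi_tk_\zeta\|\le C_1(\tau_j-\zeta)^2\le C_2A(t).$$

Summing over the finitely many atoms of $\nu$ proves (19). This establishes (1).

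By (18), the error is nonincreasing. While it exceeds $129D^4E_n(f)$, Theorem 1 and (18) give

$$\frac d{dt}\|f-N_t\|^2\le-\frac2{289D^4}\|f-N_t\|^2 .$$

This proves (2).

In (3), we have $E_n(f)=0$. If $m=n$, Proposition 2 shows that the parameters stay bounded in $\overline X_n$ and that their only limit point is the parameter of $f$. □

**Remark 2.** Arbitrary real data $y\in L^2(\rho)$ can be handled after one convex projection. Let $f$ be the nearest point of $\mathcal M$ to $y$, and let $\eta=\inf_{N\in\mathcal N_n^+}\|y-N\|$. Then $\|y-f\|\le\eta$, and $\|f-N\|\le\|y-N\|$ for all $N\in\mathcal N_n^+$. Hence the flow with target $f$ satisfies

$$\|y-N_t\|\le130D^4\eta+e^{-t/(289D^4)}\|y-N_0\| .$$

The uniform rate has a discrete counterpart that needs no step size.

**Theorem 3.** *Let $f\in\mathcal M$, and suppose the support of $\nu$ has more than $n$ points. From any $N^{(0)}\in\mathcal N_n^+$, the interpolation steps of Definition 3 satisfy*

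$$\|f-N^{(k)}\|\le\max\left\{129D^4E_n(f),\ \left(1-\frac1{289D^4}\right)^{k/2}\|f-N^{(0)}\|\right\}.$$

**Proof.** In (9), take $q$ to be the denominator of the current network. By (7), the right side is then $|f-\Pi f|(s)$. Therefore

$$\|f-N^+\|^2\le\|f-N\|^2-\|\Pi(f-N)\|^2 .$$

The claim follows from Theorem 1 by induction. □

We now turn to the first-order flow, which inverts no matrix. The proof uses an average Lyapunov function, a device from persistence theory [15].

**Theorem 4.** *Let $f\in\mathcal M$. From any positive weights and distinct deformation parameters, the flow (11) exists in $\mathcal N_n^+$ for all $t\ge0$, and*

$$\lim_{t\to\infty}\|f-N_t\|\le129D^4E_n(f).$$

**Proof.** For a point of $\overline X_n$, put $r=f-N$ and

$$\psi(\tau)=\langle k_\tau,r\rangle,\qquad \chi=-\tau\psi+\tfrac12(1-\tau^2)\psi',\qquad u=\tfrac12(1-\tau^2)^2\chi .$$

We have $d\tau/d\beta=(1-\tau^2)/2$, and $\int r\,d\rho=0$ along the flow. So (3) and (11) give

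$$\frac d{dt}\ln c_j=(1-\tau_j^2)\psi(\tau_j),\qquad \dot\tau_j=u(\tau_j),\qquad \frac d{dt}\frac1{1-\tau_j^2}=\tau_j\chi(\tau_j), \tag{20}$$

$$\dot L=-\sum_jm_j(1-\tau_j^2)\left(\psi(\tau_j)^2+\chi(\tau_j)^2\right). \tag{21}$$

Moreover, $\frac d{dt}\ln(\tau_{j+1}-\tau_j)$ equals the divided difference $u[\tau_j,\tau_{j+1}]$. Since $\|r\|$ does not increase, all these derivatives are bounded. Hence the flow exists for all time, and $1-\tau_j^2\ge c/(1+t)$ for some $c>0$.

Put $S=\sum_jm_j(\psi(\tau_j)^2+\chi(\tau_j)^2)$, a continuous function on $\overline X_n$. By (21), $\int_0^\infty S\,dt/(1+t)<\infty$, and therefore

$$\int_0^tS\,dt'=o(t). \tag{22}$$

We may assume that the limiting error is positive. Let $Y\subset\overline X_n$ be the set of limit points of the trajectory, which is compact by Proposition 2. Let $Y_0=Y\cap\{S=0\}$.

At a point of $Y_0$, let $Z$ list the atoms of $\mu$, with interior atoms twice and endpoint atoms once. Then $N\in T_Z$. The conditions $S=0$ and $\int r\,d\rho=0$ say that $r\perp T_Z$. If the point is nondegenerate, then $\Pi r=0$, and Theorem 1 finishes the proof. Suppose instead that all points of $Y_0$ are degenerate.

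At such a point, (8) applies to $v=r$. Thus $\psi\ge0$, and it vanishes exactly at the atoms. At interior atoms $\psi''>0$, and at endpoint atoms $\tau\psi'<0$. Define

$$V_0=\sum_j\ln c_j,\qquad V_1=\sum_{j<n}\ln(\tau_{j+1}-\tau_j)-\sum_j\frac{1+c_j}{1-\tau_j^2}.$$

By (20), their time derivatives are the following continuous functions on $\overline X_n$:

$$W_0=\sum_j(1-\tau_j^2)\psi(\tau_j),$$

$$W_1=\sum_{j<n}u[\tau_j,\tau_{j+1}]+\sum_j\Big(-\tau_j\chi(\tau_j)-m_j\psi(\tau_j)-\tfrac12m_j\tau_j\psi'(\tau_j)\Big).$$

On $Y_0$ we have $W_0\ge0$. We claim that $W_1>0$ at the points of $Y_0$ where $W_0=0$. At such a point, every $\tau_j$ is an interior atom or an endpoint, so $u(\tau_j)=0$. The terms of $W_1$ are then as follows.

* A term of the first sum is zero unless $\tau_j=\tau_{j+1}$ is an interior atom. In that case it is $\frac14(1-\tau_j^2)^3\psi''(\tau_j)>0$.
* A term of the second sum is zero at an interior atom. It is $\psi(\tau_j)>0$ at an endpoint that is not an atom, and $\frac12m_j|\psi'(\tau_j)|$ at an endpoint atom.

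Thus all terms are nonnegative. If some $\tau_j$ is an endpoint, a term of the second sum is positive. Otherwise all the $\tau_j$ are interior atoms. Degeneracy then forces two of them to coincide, so a term of the first sum is positive. This proves the claim.

By compactness, $W_0+\varepsilon W_1>0$ on $Y_0$ for some $\varepsilon>0$. Hence there are $M,\eta>0$ with $W_0+\varepsilon W_1+MS\ge2\eta$ on $Y$. For all large $t$,

$$\frac d{dt}(V_0+\varepsilon V_1)\ge\eta-MS .$$

By (22), $V_0+\varepsilon V_1\to\infty$. But this function is at most $\varepsilon n\ln2+\sum_j(\ln c_j-\varepsilon c_j)$, which is bounded above. This contradiction proves the theorem. □

Our last result treats targets that need not be monotone, and compares trained networks with NN operators. Define

$$\delta_k=\min_{x_1,\dots,x_k\in[a,b]}\left\|\prod_{i=1}^k\tanh\frac{\gamma(x-x_i)}4\right\| .$$

The upper bound below uses the Markov–Bernstein polynomial, as in [12]. The lower bound is the argument of Fisher and Micchelli [16], stated for the continuous schemes of [17].

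**Theorem 5.**

*(1) Let $f\in\mathcal B$. Run (10) or (11) with target $f+\gamma x/\pi$, from any positive weights and distinct deformation parameters. Then*

$$\lim_{t\to\infty}\left\|f-\left(N_t-\frac{\gamma x}\pi\right)\right\|\le1419\,D^8\,\delta_{2n+1}.$$

*(2) Let $\Lambda:\mathcal B\to\mathbb R^k$ be continuous for locally uniform convergence, and let $\Psi:\mathbb R^k\to L^2(\rho)$ be arbitrary. Then*

$$\sup_{f\in\mathcal B}\|f-\Psi(\Lambda f)\|\ge\delta_k .$$

*(3) We have $\delta_{2n+1}\le\kappa^n\delta_{n+1}$.*

**Proof.** Each factor in the definition of $\delta_k$ has modulus at most $\kappa$ on $[a,b]$. This gives (3).

For (1), put $F=f+\gamma x/\pi$. By Proposition 1 and Theorems 2 and 4, it suffices to show that $E_n(F)\le11D^4\delta_{2n+1}$. We may assume that the measure of $F$ has more than $n$ support points, since otherwise $E_n(F)=0$.

Take distinct $x_0,\dots,x_{2n}\in[a,b]$. Put $\zeta=\tanh(\gamma x/4)$, so that $s=2\zeta/(1+\zeta^2)$, and let $\zeta_i,s_i$ correspond to $x_i$. Define

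$$b_i=\frac{\zeta-\zeta_i}{1-\zeta_i\zeta}=\tanh\frac{\gamma(x-x_i)}4,$$

$$B=\prod_{i=1}^{2n}b_i,\qquad \varphi=\prod_{i=1}^{2n}(1-\zeta_i\zeta),\qquad A=\prod_{i=1}^{2n}(1+\zeta_i^2).$$

The Laurent polynomial $\frac12\zeta^{-n}\varphi\,(1+B)$ is invariant under $\zeta\mapsto1/\zeta$. So it equals $q^*((\zeta+\zeta^{-1})/2)$ for a real $q\in\mathcal P_n$, and

$$q(s)=\frac12\left(\frac2{1+\zeta^2}\right)^n\varphi\,(1+B),\qquad |q^*(\cos\vartheta)|\le|\varphi(e^{i\vartheta})| .$$

We also have

$$s-s_i=\frac{2(1-\zeta_i\zeta)^2\,b_i}{(1+\zeta^2)(1+\zeta_i^2)},\qquad 1-s_i\cos\vartheta=\frac{|1-\zeta_ie^{i\vartheta}|^2}{1+\zeta_i^2}.$$

On $I$, we have $|s-s_0|\le2|b_0|$ and $1+B\ge1/D$. Consequently,

$$\frac{|\omega(s)|}{q(s)^2}=\frac{4|s-s_0|\,|B|}{A(1+B)^2}\le\frac{8D^2|b_0B|}A,\qquad \frac{q^*(\tau)^2}{\omega^*(\tau)(1-\tau s)}\le AD^2 .$$

The measure of $F$ has mass at most $4/\pi$, so (9) gives $|F-N^+|\le(32/\pi)D^4|b_0B|$. Taking norms and then the infimum over the nodes proves (1).

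For (2), note that $\zeta=\tanh(\gamma z/4)$ maps $\Sigma$ conformally onto the unit disc. Let $y$ be a unit vector in $\mathbb R^{k+1}$. By the Carathéodory–Fejér theorem, there is a unique function of least supremum norm in the disc whose first $k+1$ Taylor coefficients are $y$. It is a positive multiple of a Blaschke product $B_y$ of degree at most $k$.

Uniqueness shows that $B_y$ has real coefficients and that $B_{-y}=-B_y$. The least norm is a continuous function of $y$, so uniqueness and normality show that $y\mapsto B_y\in\mathcal B$ is continuous. By the Borsuk–Ulam theorem, $\Lambda(B_y)=\Lambda(-B_y)$ for some $y$. The error at one of $\pm B_y$ is then at least $\|B_y\|$.

For real $x$, we have $|B_y|=\prod_i|\tanh(\gamma(x-z_i)/4)|$, where the $z_i\in\Sigma$ are the zeros. Now $|\tanh(\xi+i\eta)|\ge|\tanh\xi|$ for real $\xi,\eta$. So replacing each $z_i$ by its nearest point in $[a,b]$ does not increase this product on $[a,b]$, and neither does adding factors. Thus $\|B_y\|\ge\delta_k$. □

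**Remark 3.** The network in Theorem 5(1) has $2n+1$ trained parameters. By part (2), its worst-case error on $\mathcal B$ is optimal, up to the factor $1419D^8$, among continuous schemes with that many parameters. Part (2) also applies to every operator built on $n+1$ samples, including those of [1], and to least squares over $n$ frozen neurons and a constant. Their worst-case error is at least $\kappa^{-n}\delta_{2n+1}$. This gain is per neuron, since training doubles the number of useful parameters.

A complex-valued $f$, holomorphic and bounded by $1$ in $\Sigma$, is treated by training one network for each of $\frac12\big(f(z)+\overline{f(\bar z)}\big)$ and $\frac1{2i}\big(f(z)-\overline{f(\bar z)}\big)$. Both lie in $\mathcal B$.

## 6. Conclusions

For positive mixtures in one variable, the deformed half-hyperbolic tangent is trainable in a strong sense. Natural gradient training needs no spare neurons and no separation of the target's neurons, and any start with positive weights and distinct deformations will do. It reaches the best $n$-neuron error up to a constant factor, at a rate independent of $n$ and of the data.

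The steepness is common and fixed, and our constants grow exponentially with $\gamma(b-a)$. When $E_n(f)>0$, we do not claim convergence to an exact global minimizer. We leave open the exact recovery of networks with weights of both signs, the training of individual steepnesses, and the case of several inputs.
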